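\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\def\m{\mathcal}
\newcommand{\dfn}{\stackrel{\textnormal{def}}{=}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ch}{\operatorname{ch}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\allowdisplaybreaks[3]

\begin{document}

\title{Linear Inequalities for R\'enyi Measures: A Reduction to Shannon Measures, and Undecidability at Orders Zero and Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear inequalities that hold among the R\'enyi entropies, conditional entropies and mutual informations of $n$ jointly distributed random variables, over all finite alphabets and with arbitrary mixed orders, are characterized in terms of the inequalities for the Shannon entropy. Each of them is shown to follow, up to an arbitrarily small slack term, from the variational characterization of these measures. For entropies and Arimoto conditional entropies no slack is needed. The resulting list is explicit when $n\le 3$, and for every $n$ when the entropies are unconditional and all orders lie strictly on one side of $1$. In contrast, for a certain fixed $n$, no algorithm decides the linear inequalities among Augustin--Csisz\'ar informations of order zero and Sibson informations of order infinity.
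\end{abstract}

\section{Introduction}
Linear inequalities between joint Shannon entropies are the main tool of converse proofs, and the problem of listing them all has a long history \cite{Pippenger}. For up to three random variables they all follow from the nonnegativity of conditional mutual information \cite{ZY97}. For four variables there are others \cite{ZY98}, in fact infinitely many \cite{Matus}. If conditional inequalities are admitted and the number of variables is unbounded, validity is undecidable \cite{Li,KY}.

Much less is known for the R\'enyi measures. Linden, Mosonyi and Winter \cite{LMW} showed that the joint R\'enyi entropies of a single order $\alpha\notin\{0,1\}$ obey no linear inequality beyond nonnegativity and monotonicity. The interesting inequalities therefore mix different orders. Several families of these have been found, among them chain rules \cite{Dupuis}, decomposition rules for mutual information \cite{MT}, adjoint Brascamp--Lieb inequalities \cite{BT}, and bounds on the size of database joins \cite{AKNOS}. Complete answers exist in the absence of marginals. The joint range of the entropies of one variable was studied in \cite{Harremoes,SI}, and Valiant and Valiant \cite{VV} proved that all inequalities between products of power sums follow from H\"older's inequality and the monotonicity of norms. We know of no complete description for several variables and mixed orders.

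Shayevitz \cite{Shayevitz} wrote each of the main R\'enyi measures as an optimum of Shannon measures over an auxiliary distribution. He then derived many of their properties by substituting the optimizer of one measure into the formula for another. It is natural to ask whether this method misses anything. We show that for linear inequalities it does not, provided that one may also redraw some of the variables from their true conditional distribution and pass to a limit. Section \ref{sec:prelim} defines the class of measures that we treat. The completeness theorem, which takes the inequalities for the Shannon entropy as given, is proved in Section \ref{sec:comp}. Section \ref{sec:ent} gives an exact finite form for entropies and Arimoto conditional entropies: a valid inequality is a sum of Shannon entropy inequalities, each with orders attached according to one simple rule. Finally, Section \ref{sec:dec} shows that repeated redrawing is rich enough to encode Hilbert's tenth problem. As a result, unconditional linear inequalities among mutual informations of orders $0$ and $\infty$ are undecidable, even for a fixed number of variables.

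\section{Preliminaries}\label{sec:prelim}
\subsection{Shannon Information Measures}
All alphabets are finite and logarithms are binary. Let $X=(X_1,\ldots,X_n)$ have distribution $P$. For $T\subseteq[n]\dfn\{1,\ldots,n\}$, the corresponding subvector and marginal are $X_T$ and $P_T$. Entropy and mutual information under another distribution $Q$ are written $H_Q$ and $I_Q$, and $Q\ll P$ means $\supp Q\subseteq\supp P$. For such a $Q$,
\begin{equation}\label{eq:lambda}
H(Q)+D(Q\|P)\le\lambda(P)\dfn\max_{x\in\supp P}\log\frac{1}{P(x)}\,.
\end{equation}

A linear inequality has no constant term, and it is \textit{valid} if it holds for all distributions over all finite alphabets. Let $\Gamma_n$ be the closure of the set of entropy vectors $(H(P_T))_{T\subseteq[n]}$. For $h\in\Gamma_n$ put $h_{A|B}\dfn h_{A\cup B}-h_B$. The \textit{basic inequalities} state that $h_\emptyset=0$ and that $h$ is monotone and submodular. A distribution is \textit{flat} if each of its marginals, including itself, is uniform on its support.

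We need three known facts. See \cite{ZY97} for the first two and \cite{CY} for the third.
\begin{lemma}\label{lem:known}
\begin{enumerate}[(i)]
\item $\Gamma_n$ is a convex cone.
\item For $n\le3$, $\Gamma_n$ is defined by the basic inequalities. It is generated by the entropy vectors of a fair bit copied to some of the variables (the others being constant) and, for $n=3$, of two independent fair bits and their sum modulo $2$.
\item Let $Q_N\ll Q$ be types of length $N$ that converge to $Q$. The uniform distribution on the type class of $Q_N$, viewed as the law of $n$ sequences, is flat. Its entropies are $NH(Q_T)+o(N)$.
\end{enumerate}
\end{lemma}

\subsection{R\'enyi Information Measures}
For $\alpha\in(0,1)\cup(1,\infty)$ write $\alpha'\dfn\alpha/(\alpha-1)$, and let $D_\alpha$ be the R\'enyi divergence. The \textit{Arimoto conditional entropy} \cite{Arimoto} is
\begin{equation*}
H_\alpha(X_A|X_B)\dfn-\alpha'\log\sum_{x_B}\Big(\sum_{x_A}P(x_A,x_B)^\alpha\Big)^{1/\alpha}.
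\end{equation*}
For $B=\emptyset$ it is the R\'enyi entropy $H_\alpha(X_A)$. If $W$ is the channel from $X_A$ to $X_B$, the \textit{Augustin--Csisz\'ar} and \textit{Sibson} informations \cite{Csiszar} are
\begin{align*}
I_\alpha(X_A;X_B)&\dfn\min_R\sum_{x_A}P(x_A)D_\alpha(W(\cdot|x_A)\|R)\,,\\
K_\alpha(X_A;X_B)&\dfn\min_R D_\alpha(P_A\circ W\|P_A\times R)\,.
\end{align*}
The sets $A$ and $B$ may overlap. The orders $0$, $1$ and $\infty$ are defined by continuity, with $0'=0$ and $\infty'=1$. Order $1$ gives the Shannon measures.

\begin{lemma}[\cite{Shayevitz}, see also \cite{Csiszar}]\label{lem:var}
For $1<\alpha\le\infty$,
\begin{align}
H_\alpha(X_A|X_B)&=\min_{Q\ll P}\big\{H_Q(X_A|X_B)+\alpha'D(Q\|P)\big\},\label{eq:H}\\
K_\alpha(X_A;X_B)&=\max_{Q\ll P}\big\{I_Q(X_A;X_B)+D(Q_A\|P_A)\nonumber\\
&\hspace{80pt}-\alpha'D(Q\|P)\big\},\label{eq:K}
\end{align}
and $I_\alpha(X_A;X_B)$ is given by (\ref{eq:K}) under the additional constraint $Q_A=P_A$. For $0\le\alpha<1$ the same holds with $\min$ and $\max$ interchanged.
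\end{lemma}

This is Theorem 1 of \cite{Shayevitz}, rewritten by the chain rule for divergence. For $B\ne\emptyset$, (\ref{eq:H}) follows by applying that theorem to each value of $X_B$, and then using the identity
\[
\max_Q\{\mathbb{E}_Qf-D(Q\|P)\}=\log\mathbb{E}_P2^f.
\]
We have replaced $D(Q_{A\cup B}\|P_{A\cup B})$ by $D(Q\|P)$. This does not change the optimum, since the term is a penalty and the remaining variables can be drawn according to $P$. The extreme orders follow because the divergences are bounded, by (\ref{eq:lambda}).

These formulas suggest a general definition. Consider a linear form
\begin{equation*}
g(h,d)=\sum_{\emptyset\ne T\subseteq[n]}(a_Th_T-b_Td_T)
\end{equation*}
such that $\sum_T(a_T+b_T)h_T$ is a nonnegative combination of conditional entropies $h_{A|B}$. Let $G(P;Q)$ be its value at $h_T=H(Q_T)$ and $d_T=D(Q_T\|P_T)$. Equivalently,
\begin{equation}\label{eq:G}
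G(P;Q)=\sum_T\big((a_T+b_T)H(Q_T)+b_T\mathbb{E}_Q\log P_T(X_T)\big),
\end{equation}
which is concave in $Q$. A \textit{variational measure}, with \textit{pinned set} $E\subseteq[n]$, is a functional
\begin{equation*}
\Phi(P)\dfn\max\{G(P;Q):Q\ll P,\ Q_E=P_E\}\,.
\end{equation*}

Up to sign, all the measures in Lemma \ref{lem:var} are variational. Indeed, the entropy part of (\ref{eq:G}) is $h_{A|B}+|\alpha'|h_{[n]}$ for $\alpha<1$, and for $\alpha>1$ it is
\begin{equation*}
\alpha'h_{[n]}-h_{A|B}=(\alpha'-1)h_{[n]}+h_{[n]|A\cup B}+h_B\,.
\end{equation*}
Shannon entropies are obtained with $E=[n]$. For any real exponents, $\log\sum_{x\in\supp P}\prod_TP_T(x_T)^{b_T}$ is also variational, with entropy part $h_{[n]}$. Up to a constant factor this covers, for instance, $D_\alpha(P_{A\cup B}\|P_A\times P_B)$ for disjoint $A$ and $B$. All our measures are functions of one joint distribution. Capacities, and divergences between unrelated distributions, are not treated.

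\section{Completeness}\label{sec:comp}
In this section we formalize the variational method and show that it accounts for every valid linear inequality.

A \textit{marked tree} $\m{T}$ is a finite tree with a root $o$, each edge of which is marked by a subset of $[n]$. We write $u\sim_Tv$ if all the marks on the path from $u$ to $v$ contain $T$. An \textit{array} on $\m{T}$ is a family of jointly distributed vectors $X^v=(X^v_1,\ldots,X^v_n)$, one for each node, such that $X^u_T=X^v_T$ whenever $u\sim_Tv$. Let $\Gamma(\m{T})$ be the closure of the set of vectors $(H(X^v_T))_{v,T}$ over all arrays. Lemma \ref{lem:known}(i), applied to the distinct variables of the array, shows that this is a closed convex cone. It is therefore defined by the linear entropy inequalities that hold for all arrays.

Fix variational measures $\Phi_1,\ldots,\Phi_m$ with forms $g_j$, divergence coefficients $b_{j,T}$ and pinned sets $E_j$. Let $\m{T}_L$ be the tree whose nodes are $o$ and the words $jS_1\cdots S_k$, where $j\in[m]$, $0\le k\le L$ and $S_i\subseteq[n]$. The edge from $o$ to $j$ is marked $E_j$, and the edge from $v$ to $vS$ is marked $S$.

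A distribution $P$ generates an array on $\m{T}_L$ as follows. The vector $X^o$ has law $P$. The law of $X^j$ is a maximizer for $\Phi_j(P)$, and $X^j$ agrees with $X^o$ on $E_j$. The vector $X^{vS}$ keeps $X^v_S$ and redraws the other coordinates from $P(\cdot|X^v_S)$. Let $h^v_T$ be the entropy of $X^v_T$, let $d^v_T$ be the divergence of its law from $P_T$, and put $\phi_j=\Phi_j(P)$ and $\lambda=\lambda(P)$. These numbers obey the following linear rules.
\begin{enumerate}[R1.]
\item (\textit{Entropy}) The vector $h$ satisfies every linear entropy inequality for arrays on $\m{T}_L$.
\item (\textit{Divergence}) $d^o_T=0$. If $T\subseteq T'$ then $0=d^v_\emptyset\le d^v_T\le d^v_{T'}$. If $u\sim_Tv$ then $d^u_T=d^v_T$. Finally, $d^{vS}_{[n]}=d^v_S$.
\item (\textit{Optimality}) If $v\sim_{E_j}o$ then $\phi_j\ge g_j(h^v,d^v)$, with equality for $v=j$.
\item (\textit{Boundedness}) $h^v_{[n]}+d^v_{[n]}\le\lambda$.
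\end{enumerate}
Now regard $h,d,\phi,\lambda$ as real unknowns, and count each equality as two inequalities. A linear inequality in $(\phi,\lambda)$ is \textit{derivable at depth $L$} if it is a nonnegative combination of finitely many instances of R1--R4.

\begin{example}
Let $n=2$. Take the optimizer for $H_{2/3}(X_1)$, keep $X_1$ and redraw $X_2$. The resulting $Q$ has $D(Q\|P)=D(Q_1\|P_1)\dfn d$, and the rules give
\begin{align*}
H_{2/3}(X_1)&\le H_Q(X_1)-2d\\
&=\big(I_Q(X_1;X_2)-d\big)+\big(H_Q(X_1|X_2)-d\big)\\
&\le K_2(X_1;X_2)+H_{1/2}(X_1|X_2)\,.
\end{align*}
This is a depth $1$ derivation of a decomposition rule of the kind studied in \cite{MT}.
\end{example}

\begin{theorem}\label{thm:comp}
Let $\Phi_1,\ldots,\Phi_m$ be variational measures, let $c_1,\ldots,c_m$ be real, and put $\kappa\dfn1+\sum_{j,T}|c_jb_{j,T}|$. The inequality $\sum_jc_j\Phi_j(P)\ge0$ is valid if and only if, for every $L\ge1$, the inequality
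\begin{equation}\label{eq:slack}
\sum_jc_j\phi_j+\frac{\kappa}{L}\,\lambda\ge0
\end{equation}
is derivable at depth $L$.
\end{theorem}

\begin{remark}
Several ingredients of the proof have precedents. Flat distributions are obtained from types as in \cite{CY}. Mixtures of uniform components appear in \cite{LMW}, and counterexamples are built from solutions of a linear program by exponential scaling in \cite{VV}. Redrawing is a relative of the copy step of \cite{ZY98}. What is needed here in addition is to control the marginals of a mixture, which we do by overlapping its components along a tree.
\end{remark}

The following lemma is the source of all the distributions constructed in this paper.

\begin{lemma}\label{lem:real}
Let $\m{T}$ be a marked tree and $h\in\Gamma(\m{T})$. Assign weights $w_v\ge0$ to the nodes, with $w_o=0$, and put
\begin{equation*}
\bar d^{\,v}_T\dfn\min\{w_u:u\sim_Tv\}\,.
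\end{equation*}
There are distributions $P^{(N)}$ such that for every variational measure $\Phi$, with form $g$ and pinned set $E$,
\begin{equation}\label{eq:real}
\lim_{N\to\infty}\frac1N\Phi(P^{(N)})=\max_{v\sim_Eo}g(h^v,\bar d^{\,v})\,.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Lemma \ref{lem:known}(iii) and a diagonal argument give, for each $N$, a flat array $(Y^v)$ with $H(Y^v_T)=Nh^v_T+o(N)$. Let $[v]_i$ be the equivalence class of $v$ under $\sim_{\{i\}}$. Let $R^v$ be the law of the vector whose $i$th coordinate is the pair $([v]_i,Y^v_i)$. If $u\sim_Tv$ then $R^u_T=R^v_T$. Otherwise $[u]_i\ne[v]_i$ for some $i\in T$, and these two marginals have disjoint supports.

For $v\ne o$ put $\pi_v=N^{-1}2^{-Nw_v}$, and let $\pi_o=1-O(1/N)$ be the remaining mass. Define $P=P^{(N)}\dfn\sum_v\pi_vR^v$. For $x\in\supp R^v$,
\begin{equation}\label{eq:marg}
P_T(x_T)=R^v_T(x_T)\sum_{u\sim_Tv}\pi_u\,.
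\end{equation}
Hence $D(R^v_T\|P_T)=N\bar d^{\,v}_T+o(N)$, and
\begin{equation}\label{eq:comp}
G(P;R^v)=Ng(h^v,\bar d^{\,v})+o(N)\,.
\end{equation}

Let $v\sim_Eo$. The distribution $Q=\pi_oR^v+\sum_{u\ne o}\pi_uR^u$ satisfies $Q\ll P$ and $Q_E=P_E$. Concavity and (\ref{eq:comp}) give $G(P;Q)\ge Ng(h^v,\bar d^{\,v})-o(N)$, which is the lower bound in (\ref{eq:real}).

For the upper bound, write an arbitrary $Q\ll P$ as $\sum_vq_vQ^v$ with $Q^v\ll R^v$. For any $A$ and $B$,
\begin{align*}
H_Q(X_A|X_B)&\stackrel{(a)}{\le}\sum_vq_vH_{Q^v}(X_A|X_B)+\log|\m{T}|\\
&\stackrel{(b)}{\le}\sum_vq_vH_{R^v}(X_A|X_B)+\log|\m{T}|\,.
\end{align*}
The reasons for the two steps are:
\begin{enumerate}[(a)]
\item revealing $v$ reduces a conditional entropy by at most $\log|\m{T}|$;
\item $R^v$ is flat, so under it $X_A$ given $X_B=x_B$ is uniform on a set whose size does not depend on $x_B$.
\end{enumerate}
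By (\ref{eq:marg}), each $\log P_T(x_T)$ is constant on $\supp R^v$. It now follows from (\ref{eq:G}) that
\begin{equation*}
G(P;Q)\le\sum_vq_vG(P;R^v)+O(1)\,.
\end{equation*}
If $Q_E=P_E$ then $\sum_{v\sim_Eo}q_v=P_E(\supp R^o_E)\ge\pi_o$. The other nodes contribute $O(1)$ by (\ref{eq:comp}), and the upper bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:comp}]
If (\ref{eq:slack}) is derivable for all $L$, then it holds for each $P$, and we let $L\to\infty$.

Conversely, suppose that $\sum_jc_j\Phi_j\ge0$ is valid. Let $(h,d,\phi,\lambda)$ be any real solution of R1--R4 with $\lambda=1$. We claim that
\begin{equation}\label{eq:claim}
\sum_jc_j\phi_j\ge-\frac{\kappa-1}{L}\,.
\end{equation}
Put $w_v\dfn d^v_{[n]}\in[0,1]$. Form a subtree $\m{T}'$ by keeping $o$ and the nodes $j\in[m]$, and by keeping $vS$ whenever $v$ is kept and $w_{vS}<w_v-1/L$. A kept node $jS_1\cdots S_k$ has $k<L$, so all its children exist in $\m{T}_L$. Compute $\bar d$ within $\m{T}'$. Then for all $v\in\m{T}'$ and all $T$,
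\begin{equation}\label{eq:close}
d^v_T\le\bar d^{\,v}_T\le d^v_T+1/L\,.
\end{equation}
The first inequality holds since $u\sim_Tv$ implies $w_u\ge d^u_T=d^v_T$. The second is trivial for $v=o$. For $v\ne o$ we have $w_{vT}=d^v_T$ and $vT\sim_Tv$. Either $vT$ is kept, or $w_v\le d^v_T+1/L$, and in both cases the second inequality holds.

By R1, the restriction of $h$ to $\m{T}'$ lies in $\Gamma(\m{T}')$. By R3, $\phi_j$ is the maximum of $g_j(h^v,d^v)$ over the kept nodes $v\sim_{E_j}o$. Lemma \ref{lem:real} and (\ref{eq:close}) therefore give distributions with
\begin{equation*}
\Big|\lim_{N\to\infty}\frac1N\Phi_j(P^{(N)})-\phi_j\Big|\le\frac1L\sum_T|b_{j,T}|
\end{equation*}
for all $j$. Applying the valid inequality to $P^{(N)}$ proves (\ref{eq:claim}).

It remains to extract a finite derivation. The rules R2--R4, the instances $h^v_\emptyset=0$ and $0\le h^v_T\le h^v_{[n]}$ of R1, and the equation $\lambda=1$ define a compact polytope. By (\ref{eq:claim}), every point of it with $\sum_jc_j\phi_j\le-\kappa/L$ violates some instance of R1. By compactness, finitely many instances exclude all these points. We thus have a finite homogeneous system of rules that implies (\ref{eq:slack}) when $\lambda>0$. The same system forces $\lambda\ge0$, and forces all unknowns to vanish when $\lambda=0$. Farkas' lemma completes the proof.
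\end{IEEEproof}

In general R1 includes entropy inequalities that are not known explicitly. For up to three variables, and in particular for the input and output of a channel, this difficulty disappears.

\begin{corollary}
For $n\le3$, Theorem \ref{thm:comp} remains true if R1 is restricted to the basic inequalities for each $h^v$ and the equalities $h^u_T=h^v_T$ for $u\sim_Tv$. Derivability at a given depth is then a linear program.
\end{corollary}

\begin{IEEEproof}
The restricted rules define a rational polyhedral cone containing $\Gamma(\m{T}_L)$. It suffices to show that its rational points lie in $\Gamma(\m{T}_L)$. By Lemma \ref{lem:known}(ii), after a common scaling each $h^v$ is the entropy vector of $n$ linear maps of a uniform binary vector. A pair of subspaces is determined up to isomorphism by their dimensions and that of their sum. Hence the joint law of at most two such variables is determined by their entropies, up to renaming the symbols of each. Now move down the tree. Across an edge marked $[n]$, copy the parent. Across any other edge, rename the symbols of the child so that the two marginals on the mark agree, and draw the child conditionally on the shared coordinates. This yields an array with the required entropies.
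\end{IEEEproof}

\section{Entropy Inequalities Revisited}\label{sec:ent}
For entropies and conditional entropies, neither redrawing nor slack is needed. Consider an inequality
\begin{equation}\label{eq:ent}
\sum_{j=1}^mc_jH_{\alpha_j}(X_{A_j}|X_{B_j})\ge0\,,\qquad\alpha_j\in[0,\infty]\,.
\end{equation}
Its \textit{shadow} is the inequality obtained by setting all the orders to $1$. A term is \textit{adverse} if $c_j<0$ and $\alpha_j<1$, or if $c_j>0$ and $\alpha_j>1$. Terms with $c_j=0$ are ignored. We call (\ref{eq:ent}) \textit{elementary} if its shadow is valid and one of the following holds:
\begin{enumerate}[(a)]
\item no term is adverse;
\item exactly one term is adverse, no term has order $1$, and $\sum_jc_j\alpha_j'\ge0$.
\end{enumerate}

\begin{theorem}\label{thm:ent}
Inequality (\ref{eq:ent}) is valid if and only if it is a sum of at most $m+1$ elementary inequalities in the same $m$ measures.
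\end{theorem}

\begin{IEEEproof}
Let $J=\{j:\alpha_j\ne1\}$. For $j\in J$ let $\sigma_j$ be the sign of $1-\alpha_j$, and put $f_j(h,w)\dfn h_{A_j|B_j}+\alpha_j'w$.

Let $h$ be the entropy vector of some $Q\ll P$, and let $w=D(Q\|P)$. By (\ref{eq:H}), a term with $j\in J$ that is not adverse is at least $c_jf_j(h,w)$. In case (a) choose $Q=P$. In case (b) choose the optimizer of the adverse term, for which that term equals $c_jf_j(h,w)$. In both cases the left side of (\ref{eq:ent}) is at least the left side of its shadow evaluated at $Q$. Elementary inequalities are therefore valid.

Now suppose that (\ref{eq:ent}) is valid. Consider pairs $z^i=(h^i,w_i)$ for $i\in J\cup\{o\}$, with $h^i\in\Gamma_n$, $w_i\ge0$ and $w_o=0$, that satisfy
\begin{equation}\label{eq:cons}
\sigma_j\big(f_j(z^j)-f_j(z^i)\big)\ge0\qquad(j\in J,\ i\ne j)\,.
\end{equation}
Apply Lemma \ref{lem:real} to the star with center $o$, leaves $J$ and empty marks. Here $\bar d^{\,i}_{[n]}=w_i$. By (\ref{eq:cons}), the $j$th entropy divided by $N$ tends to $f_j(z^j)$ for $j\in J$. For $j\notin J$ it tends to $h^o_{A_j|B_j}$. Hence (\ref{eq:cons}) implies
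\begin{equation}\label{eq:obj}
\sum_{j\in J}c_jf_j(z^j)+\sum_{j\notin J}c_jh^o_{A_j|B_j}\ge0\,.
\end{equation}

Apart from $h^i\in\Gamma_n$, all the constraints are linear. They are met when all the weights vanish and all the $h^i$ equal one relative interior point of $\Gamma_n$. Lagrange multipliers therefore exist \cite[Theorem 28.2]{Rockafellar}. That is, there are $\nu_{ij}\ge0$ such that the left side of (\ref{eq:obj}), minus $\sum_{i,j}\nu_{ij}\sigma_j(f_j(z^j)-f_j(z^i))$, is nonnegative for all $h^i\in\Gamma_n$ and $w_i\ge0$ with $w_o=0$.

For $j\in J$ put $c_{ij}=\sigma_j\nu_{ij}$ if $i\ne j$, and $c_{jj}=c_j-\sum_{i\ne j}c_{ij}$. For $j\notin J$ put $c_{oj}=c_j$, and $c_{ij}=0$ if $i\ne o$. The nonnegative expression above equals
\begin{equation*}
\sum_{i\in J\cup\{o\}}\ \sum_{j=1}^mc_{ij}h^i_{A_j|B_j}+\sum_{i\in J}w_i\sum_{j\in J}c_{ij}\alpha_j'\,.
\end{equation*}
Let only one of the $h^i$ or $w_i$ be nonzero at a time. We find that each row $(c_{ij})_j$ has a valid shadow, and that $\sum_jc_{ij}\alpha_j'\ge0$ for $i\in J$. Row $o$ has no adverse term. Row $i\in J$ has no term of order $1$, and only its $i$th term can be adverse. All rows are thus elementary, and they sum to $(c_j)_j$.
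\end{IEEEproof}

We list some consequences. In items \ref{it:below} and \ref{it:above}, all sets are nonempty and all $c_j$ are positive.

\begin{enumerate}[1.]
\item \textit{For $n\le3$ and any given measures, the valid inequalities (\ref{eq:ent}) form a polyhedral cone. For rational data, validity is decided by linear programming.}

\qquad\textit{Proof:} By Lemma \ref{lem:known}(ii), a shadow is valid if and only if it holds on at most eight explicit vectors. The conditions on the rows $(c_{ij})_j$ above are then a finite linear system.

\item\label{it:below} \textit{For every $n$, the valid inequalities among unconditional entropies of orders in $[0,1)$ are generated by nonnegativity and by}
\begin{equation*}
H_\alpha(X_A)\le\sum_jc_jH_{\alpha_j}(X_{A_j})\,,
\end{equation*}
\textit{where $\sum_{j:i\in A_j}c_j\ge1$ for all $i\in A$, and $\sum_jc_j|\alpha_j'|\le|\alpha'|$.}

\qquad\textit{Proof:} The adverse terms are those with a negative coefficient. The covering condition is sufficient for the shadow by the fractional form of Shearer's lemma \cite{MadimanTetali}. It is necessary, as is seen by making only $X_i$ random.

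These are the discrete adjoint Brascamp--Lieb inequalities of Bennett and Tao \cite{BT} for coordinate projections, combined with monotonicity. The new assertion is that there are no others.

\item\label{it:above} \textit{For every $n$, the valid inequalities among unconditional entropies of orders in $(1,\infty]$ are generated by}
\begin{equation*}
H_\alpha(X_A)\ge\sum_jc_jH_{\alpha_j}(X_{A_j})\,,
\end{equation*}
\textit{where $A_j\subseteq A$, $\sum_jc_j\le1$ and $\sum_jc_j\alpha_j'\le\alpha'$. The sum may be empty.}

\qquad\textit{Proof:} The adverse terms are those with a positive coefficient, so case (a) gives only the zero inequality. In case (b) the first two conditions clearly imply the shadow. They are necessary, as is seen by making only one variable outside $A$ random, and by making all the variables equal.

For a single order $\alpha\notin\{0,1\}$, items \ref{it:below} and \ref{it:above} reduce to nonnegativity and monotonicity, in agreement with \cite{LMW}.

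\item (\textit{Strong subadditivity}) \textit{The inequality}
\begin{multline*}
H_{\alpha_1}(X_1,X_3)+H_{\alpha_2}(X_2,X_3)\\
\ge H_{\alpha_3}(X_1,X_2,X_3)+H_{\alpha_4}(X_3)
\end{multline*}
\textit{is valid in exactly two cases. In the first, $\alpha_1\le1$, $\alpha_2\le1$, $\alpha_3\ge1$ and $\alpha_4\ge1$. In the second, exactly one of these four conditions fails, no order equals $1$, and $\alpha_1'+\alpha_2'\ge\alpha_3'+\alpha_4'$.}

\qquad\textit{Proof:} The shadows of the elementary summands are nonnegative and add up to $I(X_1;X_2|X_3)$. Each therefore vanishes when only one variable is random. This forces its coefficients to be proportional to $(1,1,-1,-1)$. Some summand is then a positive multiple of the inequality, which is therefore elementary.

\item (\textit{Chain rule}) \textit{An inequality in either direction between $H_\alpha(X_1,X_2)$ and $H_\beta(X_1|X_2)+H_\gamma(X_2)$ is valid if and only if it is elementary.}

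\qquad\textit{Proof:} The shadows of the summands add up to zero, so each vanishes identically. Its coefficients are then proportional to $(1,-1,-1)$, and we conclude as before.

The boundary case $\alpha'=\beta'+\gamma'$ is the classical form of the chain rule of Dupuis \cite{Dupuis}.
\end{enumerate}

When the orders lie on both sides of $1$, the reference to Shannon entropy in Theorem \ref{thm:ent} cannot be removed. Take any inequality between Shannon entropies, give its positive terms order $1/2$, and give its negative terms order $2$. By the theorem, the result is valid if and only if the original is.

\section{A Decision Problem}\label{sec:dec}
Suppose that we are handed a linear inequality and asked whether it is valid. For entropies, Theorem \ref{thm:ent} turns this into a question about finitely many copies of $\Gamma_n$. For mutual informations, Theorem \ref{thm:comp} involves trees of every depth. We now use these trees to carry out a computation. Only $I_0$ and $K_\infty$ are needed, the latter being the maximal leakage of \cite{IWK}. Since
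\[
I_0(X_A;X_A)=H(X_A),\quad K_\infty(X_A;X_A)=H_0(X_A),
\]
the entropies of orders $0$ and $1$ are available as well.

\begin{theorem}\label{thm:und}
There is an $n$ for which no algorithm decides, given integers $c_{A,B}$ and $\tilde c_{A,B}$, whether the inequality
\begin{equation*}
\sum_{A,B\subseteq[n]}\!\big(c_{A,B}I_0(X_A;X_B)+\tilde c_{A,B}K_\infty(X_A;X_B)\big)\ge0
\end{equation*}
is valid. For this $n$, the cone of real coefficient vectors that give valid inequalities is not semialgebraic.
\end{theorem}

\begin{remark}
Unlike the results of \cite{Li,KY}, this concerns unconditional inequalities in a fixed number of variables. The proof does not rely on any hardness result for the Shannon entropy, and does not imply one. Hilbert's tenth problem was used, through a different encoding, for inequalities between graph homomorphism densities in \cite{HN}.
\end{remark}

\begin{IEEEproof}
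By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $p(t,x_1,\ldots,x_k)$ for which it is undecidable, given $t\in\mathbb{N}=\{0,1,\ldots\}$, whether $p(t,\cdot)$ has a root in $\mathbb{N}^k$. Let $\mu(x)\in\mathbb{R}^m$ list all monomials in $x$ of degree at most $2\deg p$. Define integer vectors $u_t$ and integer matrices $M_1,\ldots,M_k$ by
\begin{equation*}
\langle u_t,\mu(x)\rangle=1-p(t,x)^2,\qquad M_j\mu(x)=\mu(x+e_j)\,,
\end{equation*}
where $e_j$ is the $j$th unit vector. Let $\m{K}$ be the convex cone generated by $\{\mu(x):x\in\mathbb{N}^k\}$. Then $M_j\m{K}\subseteq\m{K}$, and $p(t,\cdot)$ has no root if and only if $\langle u_t,\cdot\rangle\le0$ on $\m{K}$. Unless indicated otherwise, we use the maximum norm and the associated operator norm and distance. Fix an integer $q\ge2\sum_j\|M_j\|$.

\medskip
\textit{Step 1: A linear system.} For each $i\in\{0,\ldots,k+1\}$ choose distinct indices $\ch(i,1),\ldots,\ch(i,k)$ in $\{1,\ldots,k+1\}\setminus\{i\}$. Consider the following system in the unknowns $y^i\in\mathbb{R}^m$ and $s_i,z\in\mathbb{R}$:
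\begin{equation}\label{eq:sys}
z\ge0,\quad\Big\|qy^i-z\mu(0)-\sum_{j=1}^kM_jy^{\ch(i,j)}\Big\|\le s_i\ \ \text{for all }i.
\end{equation}
This is a finite system of homogeneous linear inequalities with integer coefficients. Give each scalar unknown one or more copies, and tie each copy to its original by two opposite inequalities. With enough copies, every inequality, including the ties, takes the form
\begin{equation}\label{eq:row}
\sum_{r\in\rho}\sigma_{\rho,r}\,y_r\le0\,,\qquad\sigma_{\rho,r}\in\{+,-\}\,.
\end{equation}
Here $\rho$ names the inequality and $r$ runs over distinct scalar unknowns, which we call \textit{registers}.

\medskip
\textit{Step 2: The inequality.} For each register $r$ introduce three random variables $F_r,U_r^+,U_r^-$. This fixes $n$, independently of $t$. We use the following groups of variables:
\begin{itemize}
\item $F=(F_r)_r$ and $U_r=(U_r^+,U_r^-)$;
\item $B_\rho=(U_r^{\sigma_{\rho,r}})_{r\in\rho}$;
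\item $S_i$, consisting of $F$ and the $U_r$ with $r\in\m{R}_i$, where $\m{R}_i$ is the set of the $m$ original registers of $y^i$;
\item $V_i$, the variable $U^+_r$ of the original register of $s_i$;
\item $Z=(U_r^-)_{r\in\m{R}_0}$.
\end{itemize}
For a distribution $P$ of all these variables, define
\begin{align*}
\delta\dfn{}&\Big[\sum_rH(F_r)-H(F)\Big]+\sum_r\big[I(U_r^+;U_r^-)\big]\\
&+\sum_r\big[H_0(F_r,U_r)-I_0(F_r;U_r)\big]\\
&+\sum_\rho\big[H_0(B_\rho)-H(B_\rho)\big]\\
&+\sum_i\big[K_\infty(S_i;V_i)-I(S_i;V_i)\big]\,.
\end{align*}
Every bracket is nonnegative. Define also $\theta\in\mathbb{R}^m$ and $\eta\in\mathbb{R}$ by
\begin{align*}
\theta_r&\dfn I(F;U_r^-)-I_0(F;U_r^-)\qquad(r\in\m{R}_0)\,,\\
\eta&\dfn\sum_{r\in\m{R}_0}\theta_r-\big(I(F;Z)-I_0(F;Z)\big)\,.
\end{align*}
In Step 3 we find an integer $C$ such that for all $P$,
\begin{equation}\label{eq:sound}
\dist(\theta,\m{K})\le\eta+C\delta\,.
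\end{equation}
The inequality associated with $t$ is
\begin{equation}\label{eq:target}
\langle u_t,\theta\rangle\le\|u_t\|_1\,(\eta+C\delta)\,.
\end{equation}
It has the required form and is computable from $t$. If $p(t,\cdot)$ has no root, it is valid by (\ref{eq:sound}). In Step 4 we show that otherwise it is not valid.

\medskip
\textit{Step 3: Proof of (\ref{eq:sound}).} Fix $P$, and call $Q$ \textit{admissible} if $Q\ll P$ and $Q_F=P_F$. The symbols $\lesssim$ and $\approx$ denote relations that hold up to a constant times $\delta$, where the constant depends only on the system in Step 1.

For an admissible $Q$, Lemma \ref{lem:var} gives $H_Q(F_r,U_r)\le H_0(F_r,U_r)$ and $I_Q(F_r;U_r)\ge I_0(F_r;U_r)$. Hence
\begin{equation}\label{eq:func}
H_Q(U_r|F_r)+H_Q(F_r|U_r)\le\delta\,.
\end{equation}
Let $B=(U_r^{\sigma_r})_{r\in\m{R}}$ contain one variable from each register in a set $\m{R}$. The first bracket in $\delta$ gives $H(F_{\m{R}})\ge\sum_{r\in\m{R}}H(F_r)-\delta$. Therefore
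\begin{align*}
I_Q(F;B)&\ge H(F_{\m{R}})-\sum_{r\in\m{R}}H_Q(F_r|U_r^{\sigma_r})\\
&\gtrsim\sum_{r\in\m{R}}I_Q(F_r;U_r^{\sigma_r})\gtrsim\sum_{r\in\m{R}}H_Q(U_r^{\sigma_r})\,,
\end{align*}
where (\ref{eq:func}) was used in the last step. By subadditivity of entropy it follows that
\begin{equation}\label{eq:add}
I_Q(F;B)\approx H_Q(B)\approx\sum_{r\in\m{R}}H_Q(U_r^{\sigma_r})\,.
\end{equation}

Put $y_r^\pm(Q)\dfn H_Q(U_r^\pm)-H_P(U_r^\pm)$. Apply (\ref{eq:add}) to both $Q$ and $P$, and use $H_Q(B_\rho)\le H_0(B_\rho)\le H_P(B_\rho)+\delta$. This gives
\begin{equation}\label{eq:approx}
\sum_{r\in\rho}y_r^{\sigma_{\rho,r}}(Q)\lesssim0\qquad\text{for all }\rho.
\end{equation}
By (\ref{eq:func}) and $I(U_r^+;U_r^-)\le\delta$, we have
\[
H_Q(U_r)\approx H(F_r)\approx H_P(U_r^+)+H_P(U_r^-)\,,
\]
so $y_r^++y_r^-\gtrsim0$. Each register $r$ is tied to another register $r'$. Adding (\ref{eq:approx}) for the two tying inequalities gives $(y_r^++y_r^-)+(y_{r'}^++y_{r'}^-)\lesssim0$. Hence $y_r^-\approx-y_r^+$.

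Assign to register $r$ the value $y_r^+(Q)$, and write $y^i(Q)$, $s_i(Q)$ and $z(Q)$ for the values of the original registers. We have shown that for every admissible $Q$ these values satisfy (\ref{eq:row}), and hence (\ref{eq:sys}), up to a constant times $\delta$.

Now fix $i$ and an admissible $Q$. Obtain $Q'$ from $Q$ by keeping $S_i$ and redrawing the other variables from $P(\cdot|S_i)$. Then $Q'$ is admissible and $y^i(Q')=y^i(Q)$. Moreover $D(Q'\|P)=D(Q'_{S_i}\|P_{S_i})$, so (\ref{eq:K}) gives
\begin{equation*}
I_{Q'}(S_i;V_i)\le K_\infty(S_i;V_i)\le I_P(S_i;V_i)+\delta\,.
\end{equation*}
Since $S_i$ contains $F$, (\ref{eq:func}) turns this into $s_i(Q')\lesssim0$. By (\ref{eq:sys}),
\begin{equation}\label{eq:rec}
qy^i(Q)\approx z(Q')\mu(0)+\sum_jM_jy^{\ch(i,j)}(Q'),\quad z(Q')\gtrsim0.
\end{equation}
Let $\Delta$ be the supremum of $\dist(y^i(Q),\m{K})$ over all $i$ and all admissible $Q$. It is finite because the alphabets of $P$ are finite. The convex cone $\m{K}$ contains $\mu(0)$ and is mapped into itself by each $M_j$, so (\ref{eq:rec}) gives
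\[
q\Delta\lesssim\sum_j\|M_j\|\,\Delta\le q\Delta/2\,.
\]
Thus $\Delta\lesssim0$.

Finally, $I_0(F;B)$ is the minimum of $I_Q(F;B)$ over the admissible $Q$. By (\ref{eq:add}) and $y_r^-\approx-y_r^+$,
\begin{equation*}
\theta_r\approx\max_Qy^+_r(Q)\,,\quad\sum_{r\in\m{R}_0}\theta_r-\eta\approx\max_Q\sum_{r\in\m{R}_0}y^+_r(Q)\,.
\end{equation*}
Let $Q^*$ attain the last maximum. Each difference $\theta_r-y^+_r(Q^*)$ is $\gtrsim0$, and their sum is $\approx\eta$. Hence $\|\theta-y^0(Q^*)\|\lesssim\eta$. Together with $\Delta\lesssim0$, this proves (\ref{eq:sound}).

\medskip
\textit{Step 4: A root yields a counterexample.} Suppose that $p(t,x)=0$. Choose a path $0=x^{(0)},\ldots,x^{(\ell)}=x$ with $x^{(\tau)}=x^{(\tau-1)}+e_{j_\tau}$. Put $i_\ell=0$, and recursively $i_{\tau-1}=\ch(i_\tau,j_\tau)$. For $\varepsilon>0$ let $\xi_\tau\dfn\varepsilon q^{-\tau}\mu(x^{(\tau)})$, so that $q\xi_\tau=M_{j_\tau}\xi_{\tau-1}$.

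We build a marked tree, naming each mark by its group of variables. Start with a path $o,v_0,\ldots,v_\ell$. Mark its first edge $F$, and mark the edge from $v_{\tau-1}$ to $v_\tau$ by $S_{i_{\tau-1}}$. To each $v_\tau$ attach a leaf by an edge marked $S_i$, for every $i\notin\{i_\tau,i_{\tau-1}\}$ (for every $i\ne i_0$ if $\tau=0$). The node $v_\tau$ has weight $\tau+1$. The root and the attached leaves have weight $0$.

Assign register values to the nodes as follows. At the root and at the attached leaves all values are zero. At $v_\tau$ set
\begin{itemize}
\item $y^{i_\tau}=\xi_\tau$, $y^{i_{\tau-1}}=\xi_{\tau-1}$ if $\tau\ge1$, and $y^i=0$ for all other $i$;
\item $z=q\varepsilon$ if $\tau=0$, and $z=0$ otherwise;
\item $s_{i_\tau}=0$, and $s_i=1$ for $i\ne i_\tau$.
\end{itemize}
Copies take the values of their originals. At $v_\tau$ the norm in (\ref{eq:sys}) vanishes for $i=i_\tau$. For $\varepsilon$ small enough, (\ref{eq:sys}) therefore holds at every node, and all the values $y_r(v)$ lie in $[-1,1]$.

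Let the $F_r$ be independent strings of $2N$ fair bits, common to all the nodes. At node $v$, let $U_r^+$ be the first $\lfloor N(1+y_r(v))\rfloor$ bits of $F_r$, and let $U_r^-$ be the remaining bits. The two ends of an edge marked $S_i$ have the same $y^i$, so this is an array. Its entropies divided by $N$ converge to some $h\in\Gamma(\m{T})$.

Let $P^{(N)}$ be given by Lemma \ref{lem:real}, and consider the measures divided by $N$. The Shannon measures tend to their values at $o$. Each $H_0$ tends to the maximum over the nodes of the corresponding Shannon entropy. Since all marks contain $F$, each $I_0$ that appears explicitly in Step 2 tends to the minimum over the nodes of the corresponding Shannon information. The first three kinds of brackets in $\delta$ are thus $o(N)$ by construction, and the fourth kind is $o(N)$ by (\ref{eq:row}). For the fifth kind, no mark equals $[n]$, so $\bar d^{\,v}_{[n]}=w_v$ and
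\begin{equation*}
\frac{K_\infty(S_i;V_i)-I(S_i;V_i)}{N}\to\max_v\big\{s_i(v)+\bar d^{\,v}_{S_i}-w_v\big\}\,.
\end{equation*}
If $s_i(v)=0$, the expression in braces is at most zero. If $s_i(v)=1$, then an edge marked $S_i$ joins $v$ to a node of weight at most $w_v-1$, and again the expression is at most zero. Hence $\delta=o(N)$.

The vector $y^0$ equals $\xi_\ell$ at $v_\ell$ and vanishes at all the other nodes. The entries of $\xi_\ell$ are nonnegative, so $\theta/N\to\xi_\ell$ and $\eta=o(N)$. Since $\langle u_t,\xi_\ell\rangle=\varepsilon q^{-\ell}>0$, inequality (\ref{eq:target}) fails for large $N$.

We have shown that (\ref{eq:target}) is valid exactly when $p(t,\cdot)$ has no root, which proves the first assertion. The coefficients of (\ref{eq:target}) are semialgebraic functions of a real parameter $t$. If the cone of valid inequalities were semialgebraic, the real $t$ for which (\ref{eq:target}) is valid would form a finite union of points and intervals. The natural numbers among them would form a finite or cofinite set, which is decidable. This proves the second assertion.
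\end{IEEEproof}

There is no conflict between Theorems \ref{thm:comp} and \ref{thm:und}, since the former asks for a derivation at every depth. The extreme orders were used in Step 3, where they make the constraints independent of the size of $D(Q\|P)$. We have not determined whether undecidability persists when all the orders lie in $(0,\infty)$, nor the smallest $n$ for which it occurs.

\end{document}
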